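\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\Rz}{\mathbb{R}}
\newcommand{\Cz}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\d}{\,{\mathrm d}}
\newcommand{\weakto}{\rightharpoonup}
\newcommand{\HH}{\mathcal H}
\newcommand{\UU}{\mathcal U}
\newcommand{\NN}{\mathcal N}
\newcommand{\LL}{\mathcal L}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title[The WED method selects time-optimal controls]
{The Weighted Energy-Dissipation method\\ selects time-optimal controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask which optimal control is selected by the Weighted Energy-Dissipation approximation when the original problem has many. We study the heat equation with localized controls of bounded norm and with the size of the final state as cost, so that every admissible null control is optimal. The regularized equation is not null controllable, but its optimal value is doubly exponentially small in $\eps^{-1/2}$, where $\eps$ is the regularization parameter. We prove upper and lower bounds of this form in general geometries. In one dimension, and for a class of geometries in every dimension, we compute the exact constant and show that the approximate optimal controls converge strongly to the unique solution of a minimal-time problem. The cost contains no reference to time-optimality, which is produced by the approximation alone.
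\end{abstract}

\maketitle

\section{Introduction}

We study a variational approximation of the problem of steering the heat equation to rest. Let $\Omega\subset\Rz^d$ be a bounded domain, $H=L^2(\Omega)$, and $A=-\Delta$ with homogeneous Dirichlet conditions. Given $u\in \HH:=L^2(0,T;H)$, we write $S(u)$ for the solution of
\begin{equation}\label{heat}
\dot y+Ay=u\quad\text{in }(0,T),\qquad y(0)=y^0,
\end{equation}
which is the forced gradient flow of the Dirichlet energy. Controls act on a set $\omega\subset\Omega$, and $D=\Omega\setminus\omega$ is the {\it uncontrolled region}. Functions on $\omega$ are extended by zero, and we set
$$\UU=L^2(0,T;L^2(\omega)),\qquad U=\{u\in\UU:\|u\|_\HH\le R\},\qquad J(y)=\tfrac12\|y(T)\|^2 .$$
The optimal control problem is
\begin{equation}\label{P}
\min\{J(y)\ :\ u\in U,\ y=S(u)\}.\tag{$\mathcal P$}
\end{equation}
The heat equation is null controllable \cite{FI,LR}. Hence, if $R$ is large enough, the minimum is zero and it is attained on an infinite-dimensional convex set.

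The {\it Weighted Energy-Dissipation} (WED) functional of \eqref{heat} is
$$W_\eps(y,u)=\int_0^Te^{-t/\eps}\Big(\frac\eps2\|\dot y\|^2+\frac12\|\nabla y\|^2-(u,y)\Big)\d t,$$
defined for $y\in H^1(0,T;H)\cap L^2(0,T;H^1_0(\Omega))$ with $y(0)=y^0$. For fixed $u$, we call $M^u_\eps$ its minimum and $y_\eps^u$ its minimizer. The latter solves
\begin{equation}\label{EL}
\LL_\eps y:=-\eps\ddot y+\dot y+Ay=u,\qquad y(0)=y^0,\qquad \dot y(T)=0 .
\end{equation}
Fukao, Stefanelli, and Voso \cite{FSV} proposed to approximate optimal control problems for gradient flows by the bilevel problem
\begin{equation}\label{Pe}
\min\{J(y)\ :\ u\in U,\ y=y^u_\eps\}\tag{$\mathcal P_\eps$}
\end{equation}
or by its penalized version
\begin{equation}\label{Pel}
\min\Big\{J(y)+\frac1\lambda\big(W_\eps(y,u)-M_\eps^u\big)\ :\ u\in U\Big\}.\tag{$\mathcal P_{\eps\lambda}$}
\end{equation}
For general energies and targets, and compact sets of controls, they proved that approximate optimal pairs converge along subsequences to {\it some} optimal pair. Our question is: {\it to which one?}

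A first guess is the null control of least norm, which is the one selected by Tikhonov regularization. We show that this guess is wrong whenever there is a choice. To describe the answer, assume that $D$ is connected and that $y^0\not\equiv0$ in $D$. Let $\ell$ be the largest distance of a point of $D$ from $\omega$. Among the optimal controls of \eqref{P}, there is exactly one, say $u_*$, that minimizes the time after which the state vanishes in $D$. Call $T_*$ this minimal time. Under a geometric condition, which always holds for $d=1$, we prove that the optimal value $j_\eps$ and the optimal controls $u_\eps$ of \eqref{Pe} satisfy
\begin{equation}\label{law}
j_\eps=\exp\bigg(-\exp\bigg(\frac{\pi(T-T_*)+o(1)}{2\ell\sqrt\eps}\bigg)\bigg),\qquad u_\eps\to u_*\ \text{ strongly in }\HH .
\end{equation}
The same holds for \eqref{Pel}, with any choice of $\lambda=\lambda_\eps\in(0,1]$. Without the geometric condition, we still obtain doubly exponential bounds on $j_\eps$ from both sides, and every limit control extinguishes the state in $D$ strictly before $T$.

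The mechanism is the following. A solution of \eqref{EL} cannot reach zero. However, once it has become small in $D$, it can be made to decay doubly exponentially at no asymptotic cost, and not faster. It is therefore optimal to spend the whole budget $R$ on starting this phase as early as possible.

The WED approach to gradient flows is developed in \cite{Ilmanen,MS}, and in \cite{GQ,RSSS} for metric spaces. Penalizations of control problems by other global variational principles are studied in \cite{PS}. To our knowledge, neither the selection problem nor the controllability of \eqref{EL} has been considered before.

Controllability under other approximations of the heat equation is well studied. With the opposite sign of $\eps\ddot y$, one has a damped wave equation, which is uniformly null controllable under geometric conditions \cite{LZZ}. Space discretizations can be controlled up to a remainder which is exponentially small in a negative power of the mesh size \cite{BHL}. At high frequencies, \eqref{EL} behaves instead like the half-heat equation $\dot y+A^{1/2}y=u$, whose lack of null controllability is the subject of \cite{HK,Koenig,MZ}. Doubly exponential decay is the classical Phragm\'en--Lindel\"of threshold for harmonic functions in strips and cylinders, see \cite{EC} and, for variable coefficients, \cite{KLP}. The point here is that the threshold is reached from arbitrary data, with the exact constant and with bounded controls.

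The relation between minimal-time and minimal-norm controls of the heat equation is analyzed in \cite{WZ}. Convergence of time-optimal controls under homogenization is proved in \cite{BT}. There, unlike in \eqref{law}, the approximating problems are themselves minimal-time problems.

Section \ref{statement} contains the assumptions and the two main results. Theorem \ref{main1} is a $\Gamma$-convergence statement on the doubly logarithmic scale, and Theorem \ref{main2} is the selection principle. The tools are prepared in Section \ref{lemmas}, and the theorems are proved in Sections \ref{asymptotics} and \ref{selection}.

\section{Statement of main results}\label{statement}

The symbols $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $H$, and $\dom A=\{v\in H^1_0(\Omega):\Delta v\in H\}$. We make the following standing assumptions.
\begin{itemize}
\item[\textbf{(A1)}] $\Omega\subset\Rz^d$ is a bounded domain, either convex or of class $C^1$. The set $D=D_1\cup\dots\cup D_N$ is a union of nonempty, open, connected subsets of $\Omega$ with disjoint closures, and $\omega=\Omega\setminus D$ has nonempty interior.
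\item[\textbf{(A2)}] $T>0$, $y^0\in\dom A$, and $y^0\not\equiv0$ in each $D_i$.
\end{itemize}
The {\it depth} of $D_i$ is
$$\ell_i=\sup_{x\in D_i}\dist(x,\Omega\setminus D_i).$$
Exact constants are obtained under one more assumption.
\begin{itemize}
\item[\textbf{(A3)}] For each $i$, one of the following holds:
\begin{itemize}
\item[(a)] $\Omega=I\times\Omega'$ and $D_i=I_i\times\Omega'$, where $I_i\subset I$ are intervals;
\item[(b)] $d\ge2$, $\Omega=\{|x|<r_1\}$, and $D_i=\{r_0<|x|<r_1\}$;
\item[(c)] $\overline{D_i}\subset\Omega$ and $D_i$ lies between two parallel hyperplanes at distance $2\ell_i$.
\end{itemize}
\end{itemize}
For $d=1$ the factor $\Omega'$ is absent, and (a) follows from (A1). Case (c) covers every convex, centrally symmetric $D_i$ with $\overline{D_i}\subset\Omega$: take the supporting hyperplanes at two opposite boundary points closest to the center. Thus $D$ may be any finite collection of separated balls, ellipsoids, or boxes compactly contained in $\Omega$.

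We need two known results. Set $X=H^2(0,T;H)\cap L^2(0,T;\dom A)$. The first is the linear case of \cite{MS}, see also \cite[Prop.~2.1]{FSV}.

\begin{proposition}[WED minimizers]\label{wed}
For $u\in\HH$ and $y^0\in\dom A$, the minimizer $y=y^u_\eps$ is the unique solution of \eqref{EL} in $X$, and
\begin{equation}\label{reg}
\|y\|_{H^1(0,T;H)}+\|Ay\|_\HH+\eps\|\ddot y\|_\HH+\sqrt\eps\,\|\dot y\|_{C([0,T];H)}\le c\big(\|u\|_\HH+\|Ay^0\|\big)
\end{equation}
with $c$ independent of $\eps$. If $u_\eps\weakto u$ in $\HH$ as $\eps\to0$, then $y^{u_\eps}_\eps\weakto S(u)$ in $H^1(0,T;H)$.
\end{proposition}

In the present case, \eqref{reg} follows by expanding $\|\LL_\eps(y-y^0)\|_\HH^2$, since the three mixed terms are nonnegative. The last assertion then follows by linearity. We write $G_\eps u$ for the solution of \eqref{EL} with zero initial datum.

The second result is \cite[Thms.~1 and 3]{AEWZ}, which extends the Lebeau--Robbiano estimates to the domains in (A1). Let $\Pi_\mu$ be the spectral projection of $A$ on $[0,\mu^2]$.

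\begin{proposition}[Spectral and observability inequalities]\label{spec}
Under {\rm(A1)}, there is $\kappa\ge1$ such that
\begin{equation}\label{spectral}
\|\Pi_\mu v\|\le e^{\kappa\mu}\|1_\omega\Pi_\mu v\|\qquad\forall v\in H,\ \mu\ge1 .
\end{equation}
Moreover, for each $\tau>0$ there is $c_\tau$ such that
\begin{equation}\label{obs}
\|e^{-\tau A}v\|^2\le c_\tau^2\int_0^\tau\|1_\omega e^{-tA}v\|^2\d t\qquad\forall v\in H .
\end{equation}
Equivalently, every $v\in H$ can be steered to zero in time $\tau$ by a control in $L^2(0,\tau;L^2(\omega))$ of norm at most $c_\tau\|v\|$.
\end{proposition}

The set of {\it null controls} $\NN=\{u\in\UU:S(u)(T)=0\}$ is thus a nonempty closed affine space. We call $u_0$ its element of least norm and put $R_0=\|u_0\|_\HH$. The {\it extinction time} of $u\in\NN$ in $D_i$ is
$$T_i(u)=\sup\{t\in[0,T]:S(u)(t)\not\equiv0\text{ in }D_i\},$$
which is positive by (A2). On $\UU$ we define the nonnegative functionals
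\begin{align*}
\Theta_\eps(u)&=\sqrt\eps\,\log\log\Big(e+\frac1{\|y^u_\eps(T)\|}\Big),\\
\Theta(u)&=\begin{cases}\displaystyle\min_{1\le i\le N}\frac{\pi}{2\ell_i}\big(T-T_i(u)\big)&\text{if }u\in\NN,\\ 0&\text{else.}\end{cases}
\end{align*}
Solving \eqref{Pe} is the same as maximizing $\Theta_\eps$ on $U$.

\begin{theorem}[Doubly exponential asymptotics]\label{main1}
Assume {\rm(A1)-(A2)}. There is $\beta\in(0,1]$, depending only on $\Omega$ and $D$, such that the following hold.
\begin{enumerate}
\item[{\rm i)}] $y^u_\eps(T)\ne0$ for all $\eps>0$ and $u\in\UU$.
\item[{\rm ii)}] If $u_\eps\weakto u$ in $\UU$ along a sequence $\eps\to0$, then $\limsup\Theta_\eps(u_\eps)\le\Theta(u)$.
\item[{\rm iii)}] For every $u\in\UU$ there are $u_\eps\to u$ strongly in $\UU$ with $\liminf_{\eps\to0}\Theta_\eps(u_\eps)\ge\beta\,\Theta(u)$.
\end{enumerate}
Under {\rm(A3)} one can take $\beta=1$. In this case $-\Theta_\eps\stackrel{\Gamma}{\to}-\Theta$ sequentially, in both the weak and the strong topology of $\UU$.
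\end{theorem}

If $R=R_0$, the only optimal control of \eqref{P} is $u_0$. If $R>R_0$, all elements of the infinite-dimensional set $U\cap\NN$ are optimal.

\begin{theorem}[Selection of the time-optimal control]\label{main2}
Assume {\rm(A1)-(A2)} and $R>R_0$. Let $(y_\eps,u_\eps)$ solve \eqref{Pe}, or \eqref{Pel} with any $\lambda=\lambda_\eps\in(0,1]$, and let $j_\eps$ be the optimal value. Then:
\begin{enumerate}
\item[{\rm i)}] $\Theta$ has a unique maximizer $u_*$ on $U$. One has $u_*\in\NN$, $\|u_*\|_\HH=R$, and $\theta_*:=\Theta(u_*)>0$.
\item[{\rm ii)}] The optimal values are positive and satisfy
$$\beta\theta_*\le\liminf_{\eps\to0}\sqrt\eps\log\log\frac1{j_\eps}\le\limsup_{\eps\to0}\sqrt\eps\log\log\frac1{j_\eps}\le\theta_* .$$
Every weak limit point $u$ of $(u_\eps)$ is optimal for \eqref{P} and satisfies $\Theta(u)\ge\beta\theta_*$. The least-norm null control $u_0$ is not such a limit point.
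\item[{\rm iii)}] Under {\rm(A3)}, without extracting subsequences,
$$\sqrt\eps\log\log\frac1{j_\eps}\to\theta_*,\qquad u_\eps\to u_*\ \text{ in }\HH,\qquad y_\eps\weakto S(u_*)\ \text{ in }H^1(0,T;H).$$
\end{enumerate}
\end{theorem}

For $N=1$, the control $u_*$ minimizes $T_1$ on $U\cap\NN$, and iii) gives \eqref{law}. Note that the time being minimized is that of extinction in $D$. In $\omega$, the state is only required to vanish at time $T$.

We do not know whether $u_\eps\to u_*$ without (A3), nor do we claim that $\beta=1$ in general. If each $D_i$ is compactly contained in $\Omega$ and lies in a slab of width $w_i$, the proof allows $\beta=\min_i2\ell_i/w_i$.

The ball $U$ is only weakly compact, whereas \cite{FSV} assumes compactness. This is not the source of the phenomenon. Under (A3), given $\eps_n\to0$, the closed convex hull of $\{u_0,u_{\eps_1},u_{\eps_2},\dots\}$ is compact by iii). With this set in place of $U$, Problem \eqref{P} still has a continuum of solutions, and iii) holds along $(\eps_n)$.

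\subsection{An example}
Let $\Omega=(0,\pi)$, $D=(0,\pi/2)$, and $y^0(x)=\sin x$. Then $\ell_1=\pi/2$, and $\Theta(u)=T-T_1(u)$ on $\NN$ is the time left after extinction in $D$. For every $R>R_0$, Theorem \ref{main2} gives
$$T_*=T-\lim_{\eps\to0}\sqrt\eps\,\log\log\frac1{j_\eps}.$$
The minimal time can thus be read off from the values of convex problems posed on a fixed time interval.

To see where the constant comes from, keep only the principal part $\eps y_{tt}+y_{xx}=0$ of the equation in $D$. It is solved by
$$y(t,x)=\operatorname{Im}\exp\big(-e^{\gamma(t/\sqrt\eps+{\rm i}x)}\big),\qquad\gamma>0,$$
which vanishes at $x=0$. As $t\to\infty$, this function decays doubly exponentially in $D$ if $\gamma<1$, and is unbounded if $\gamma>1$.

\section{Preliminary lemmas}\label{lemmas}

From now on, $c$ denotes positive constants independent of $\eps$. We set
$$m=\frac1{2\sqrt\eps},\qquad\Sigma=(A+m^2)^{1/2},\qquad A_\eps=\frac{\Sigma-m}{\sqrt\eps},\qquad E_\eps(a)=\exp\big(-e^{a/\sqrt\eps}\big).$$
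The operator $A_\eps$ is nonnegative and satisfies
\begin{equation}\label{riccati}
A_\eps+\eps A_\eps^2=A .
\end{equation}
We shall use that $e^{c/\eps}E_\eps(a)\to0$ as $\eps\to0$, for all $a,c>0$.

The first lemma limits the decay of solutions of \eqref{EL}. As in transmutation methods \cite{Miller}, the geometry enters through an auxiliary wave equation.

\begin{lemma}[Propagation of smallness]\label{small}
Let $u\in\UU$, $y=y^u_\eps$, and let $C>0$ be an upper bound for $2\|y\|+2\eps\|\dot y\|$ on $[0,T]$. Let $\psi\in C_c^\infty(D)$ satisfy $\|\psi\|\le1$ and $\dist(\supp\psi,\omega)>L>0$. Then, for all $t\in(0,T]$,
\begin{equation}\label{twoconst}
|(y(t),\psi)|\le C\Big(\frac{2\|y(T)\|}{C}\Big)^{h_\eps(t)},\qquad h_\eps(t)=\frac{\sinh\big(\pi t/(2L\sqrt\eps)\big)}{\sinh\big(\pi T/(2L\sqrt\eps)\big)} .
\end{equation}
\end{lemma}

\begin{proof}
Put $\bar s=T/\sqrt\eps$ and $z(s)=e^{-ms}y(\sqrt\eps s)$ for $s\in[0,\bar s]$. By \eqref{EL},
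$$z'=e^{-ms}(\sqrt\eps\,\dot y-my),\qquad z''=\Sigma^2z-e^{-ms}u,$$
where $y$, $\dot y$, and $u$ are evaluated at $\sqrt\eps s$. The function $w(r)=\Sigma^{-1}\sin(r\Sigma)\psi$ solves the Klein--Gordon equation $w''-\Delta w+m^2w=0$ with Dirichlet conditions and Cauchy data $(0,\psi)$. This equation has propagation speed one, so $w(r)=0$ in $\omega$ for $|r|\le L$. For these $r$ we get
$$(z''(s),w(r))=(\Sigma^2z(s),w(r))=-(z(s),w''(r)).$$
Hence $(z(s),w'(r))$ and $(z'(s),w(r))$ are $C^1$ functions of $(s,r)$ that satisfy the Cauchy--Riemann equations. It follows that
$$F(s+{\rm i}r)=e^{m(s+{\rm i}r)}\big[(z(s),w'(r))+{\rm i}\,(z'(s),w(r))\big]$$
is holomorphic in the rectangle $(0,\bar s)\times(-L,L)$ and continuous on its closure. On the real axis, $F(s)=(y(\sqrt\eps s),\psi)$.

Since $\|w'\|\le1$ and $\|w\|\le1/m$, we have $|F|\le2\|y\|+2\eps\|\dot y\|\le C$. As $\dot y(T)=0$, we also have $|F|\le2\|y(T)\|$ on the side $s=\bar s$. The harmonic function
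$$h(s,r)=\cos\Big(\frac{\pi r}{2L}\Big)\frac{\sinh(\pi s/(2L))}{\sinh(\pi\bar s/(2L))}$$
lies in $[0,1]$ on that side and vanishes on the other three. By the maximum principle, $\log(|F|/C)\le h\log\eta$ for every $\eta\in(0,1]$ with $\eta\ge2\|y(T)\|/C$. Taking $r=0$ proves \eqref{twoconst}.
\end{proof}

The next four lemmas construct controls. In them, $(\Omega,D)$ is any pair satisfying (A1) with $N=1$, we write $\ell=\ell_1$, and $y^0$ plays no role.

We call $\gamma>0$ an {\it attainable rate} for $(\Omega,D)$ if the following holds whenever $0<t_0<T$ and $0<a<\gamma(T-t_0)$. There is $c$ such that, for all small $\eps$ and all $g\in\HH$ vanishing for $t>t_0$, one can find $z\in X$ with
\begin{equation}\label{attain}
\begin{gathered}
z(0)=\dot z(T)=0,\qquad\LL_\eps z=g\ \text{ in }(0,T)\times D,\\
\|\LL_\eps z\|_\HH\le c\|g\|_\HH,\qquad\|z(T)\|\le cE_\eps(a)\|g\|_\HH .
\end{gathered}
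\end{equation}
This notion is compatible with cutoffs in space. If $\chi\in C_c^\infty(\Rz^d)$, then $\chi z\in X$ and $\LL_\eps(\chi z)=\chi\LL_\eps z-2\nabla\chi\cdot\nabla z-z\Delta\chi$. Hence \eqref{reg} gives
\begin{equation}\label{cutoff}
\|\LL_\eps(\chi z)\|_\HH\le c\|\LL_\eps z\|_\HH .
\end{equation}

In \eqref{EL}, later values of the control influence earlier states. It is easier to work with the causal equation
\begin{equation}\label{causal}
\dot q+A_\eps q=v,\qquad q(0)=q^0 .
\end{equation}
For $v=0$, this is the gradient flow of the infinite-horizon WED value function, cf.~\cite{RSSS}. We call $\gamma>0$ a {\it causal rate} if the following holds whenever $\tau>0$ and $0<a<\gamma\tau$. For small $\eps$ there are uniformly bounded linear maps $K_\eps:H\to L^2(0,\tau;L^2(\omega))$ such that the solution of \eqref{causal} with $v=K_\eps q^0$ satisfies
$$\|q(\tau)\|\le E_\eps(a)\|q^0\|\qquad\forall q^0\in H .$$

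\begin{lemma}[Reduction to the causal equation]\label{reduce}
Every causal rate is attainable.
\end{lemma}

\begin{proof}
For $f\in\HH$, let $B_\eps f=\int_0^Te^{-t/\eps}e^{-tA_\eps}f(t)\d t$, so that $\|B_\eps f\|\le\sqrt\eps\|f\|_\HH$. Let $q_f$ solve \eqref{causal} with $v=f$ and $q^0=-B_\eps f$. We claim that
\begin{equation}\label{compare}
\|(G_\eps f)(T)\|\le\|q_f(T)\| .
\end{equation}
It suffices to consider one eigenmode, on which $A$ and $A_\eps$ act as numbers $\nu$ and $\rho$. By \eqref{riccati}, the function $p(t)=e^{\rho t}-e^{-(\rho+1/\eps)t}$ solves $-\eps\ddot p-\dot p+\nu p=0$, and $p(0)=0$. Testing the equation of $z=G_\eps f$ with $p$, we obtain
$$z(T)\big(\eps\dot p(T)+p(T)\big)=\int_0^Tfp\d t=e^{\rho T}q_f(T).$$
Since $\eps\dot p(T)+p(T)=(1+\eps\rho)e^{\rho T}+\eps\rho\, e^{-(\rho+1/\eps)T}\ge e^{\rho T}$, the claim follows.

Now let $t_0$, $a$, and $g$ be given, and take $K_\eps$ for $\tau=T-t_0$. For $b\in H$, define $f_b=g$ on $(0,t_0)$ and $f_b=(K_\eps b)(\cdot-t_0)$ on $(t_0,T)$. The condition $q_{f_b}(t_0)=b$ reads
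$$b=-e^{-t_0A_\eps}B_\eps f_b+\int_0^{t_0}e^{-(t_0-t)A_\eps}g(t)\d t .$$
The right-hand side is affine in $b$, and its linear part has norm at most $c\sqrt\eps$. For small $\eps$ there is therefore a solution with $\|b\|\le c\|g\|_\HH$. For this $b$ we have $\|q_{f_b}(T)\|\le E_\eps(a)\|b\|$. By \eqref{compare}, $z=G_\eps f_b$ satisfies \eqref{attain}.
\end{proof}

A first rate comes from the iteration of Lebeau and Robbiano \cite{LR}, stopped after finitely many steps as in \cite{BHL}.

\begin{lemma}[A rate for every geometry]\label{general}
The number $\gamma_0=(\log2)/(28\kappa)$ is a causal rate, where $\kappa$ is the constant in \eqref{spectral}.
\end{lemma}

\begin{proof}
Let $\mu\ge1$. By \eqref{spectral}, $\Pi_\mu1_\omega\Pi_\mu\ge e^{-2\kappa\mu}$ on $\Pi_\mu H$. Hence $Q_\mu=1_\omega(\Pi_\mu1_\omega\Pi_\mu)^{-1}\Pi_\mu$ satisfies $\Pi_\mu Q_\mu=\Pi_\mu$ and $\|Q_\mu\|\le e^{\kappa\mu}$. Set
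\begin{equation}\label{step}
h=h(\mu)=7\kappa(\mu^{-1}+\sqrt\eps).
\end{equation}
Starting from a state $\bar q$, apply the control $v(t)=-h^{-1}Q_\mu e^{-tA_\eps}\bar q$ on $(0,h)$, and $v=0$ on $(h,2h)$. Duhamel's formula gives $\Pi_\mu q(h)=0$ and
$$\|q(h)\|\le(1+e^{\kappa\mu})\|\bar q\|\le e^{2\kappa\mu}\|\bar q\|,\qquad\|v\|_{L^2(0,2h;H)}\le h^{-1/2}e^{\kappa\mu}\|\bar q\|\le e^{2\kappa\mu}\|\bar q\| .$$
On the kernel of $\Pi_\mu$ we have
$$A_\eps\ge\frac{2\mu^2}{1+\sqrt{1+4\eps\mu^2}}\ge\frac{\mu^2}{1+\sqrt\eps\mu}=\frac{7\kappa\mu}h .$$
Therefore $\|q(2h)\|\le e^{-5\kappa\mu}\|\bar q\|$.

Given $\tau>0$, let $\mu_0=\max\{1,56\kappa/\tau\}$, $\mu_j=2^j\mu_0$, and $n=\lfloor\tau/(28\kappa\sqrt\eps)\rfloor$. We perform the above step successively with $\mu_0,\dots,\mu_{n-1}$, and then switch the control off. The steps take a total time of at most $28\kappa/\mu_0+14\kappa n\sqrt\eps\le\tau$.

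The resulting control is linear in $q^0$. Its norm is at most $e^{2\kappa\mu_0}\|q^0\|$ in step $0$, and at most $e^{2\kappa\mu_j-5\kappa\mu_{j-1}}\|q^0\|=e^{-\kappa\mu_{j-1}}\|q^0\|$ in step $j\ge1$. The sum of these bounds is bounded independently of $\eps$. Finally, for $n\ge1$,
$$\|q(\tau)\|\le e^{-5\kappa\mu_{n-1}}\|q^0\|\le\exp(-2^{n+1})\|q^0\|\le E_\eps(\gamma_0\tau)\|q^0\| .\qedhere$$
\end{proof}

Formula \eqref{step} explains the double exponential: each doubling of the controlled frequency takes a time of order at least $\sqrt\eps$. This is specific to second order. For $A^\alpha$ with $\alpha>1$, the lengths would be $7\kappa(\mu_j^{1-2\alpha}+\sqrt\eps\mu_j^{1-\alpha})$, which are summable, and the iteration would reach zero exactly.

The exact constant needs a different construction. We solve a moment problem, in the spirit of \cite{FR}, on the whole real line. The solution is a series of derivatives of one function, as in the flatness approach \cite{MRR}. The moments of that function are values of Euler's Gamma function, whose superexponential growth absorbs all exponential losses.

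\begin{lemma}[Rates from entire interpolation]\label{entire}
Let $(e_k)$ be an orthonormal basis of $H$ with $Ae_k=\nu_ke_k$. Suppose that there are $L,\kappa_1,c>0$ and entire functions $F_k:\Cz\to L^2(\omega;\Cz)$ such that
\begin{equation}\label{interp}
\int_\omega F_k(\nu_j)\,e_j\d x=\delta_{jk},\qquad\|F_k(\zeta)\|\le c\,e^{\kappa_1\sqrt{\nu_k}+L\sqrt{|\zeta|}}
\end{equation}
for all $j$, $k$, and $\zeta\in\Cz$. Then $\pi/(2L)$ is a causal rate.
\end{lemma}

\begin{proof}
Let $0<a<\pi\tau/(2L)$. Fix $\gamma<\pi/(2L)$ and $\delta\in(0,\tau)$ such that $a<\gamma(\tau-\delta)$, and then $L'\in(L,\pi/(2\gamma))$. Let $\sigma_k=(\nu_k+m^2)^{1/2}$ be the eigenvalues of $\Sigma$.

{\it Step 1: a moment problem on $\Rz$.} Set $\mathcal K(s)=\exp(-e^{\gamma s})$ and $b=e^{-\gamma L'}\cos(\gamma L')>0$. Cauchy's estimate on the disc with center $s\in\Rz$ and radius $L'$ gives
$$|\mathcal K^{(n)}(s)|\le n!\,(L')^{-n}\exp(-be^{\gamma s}).$$
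Integrating by parts and substituting $r=e^{\gamma s}$, we get
\begin{equation}\label{gamma}
\int_\Rz e^{\sigma s}(-1)^n\mathcal K^{(n)}(s)\d s=\sigma^n\,\frac{\Gamma(\sigma/\gamma)}\gamma\qquad\forall\sigma>0 .
\end{equation}
Expand $F_k(\sigma^2-m^2)=\sum_{n\ge0}f_{kn}\sigma^n$. By \eqref{interp}, this entire function of $\sigma$ is bounded in norm by $ce^{(\kappa_1+L)\sigma_k}e^{L|\sigma|}$. Cauchy's estimate on $|\sigma|=n/L$ and Stirling's formula yield
$$n!\,\|f_{kn}\|\le c\,e^{(\kappa_1+L)\sigma_k}(n+1)L^n .$$
As $L<L'$, the series $w_k=\operatorname{Re}\sum_n(-1)^nf_{kn}\mathcal K^{(n)}$ converges absolutely in $L^2(\omega)$, and
$$\|w_k(s)\|\le c\,e^{(\kappa_1+L)\sigma_k}\exp(-be^{\gamma s}).$$
By dominated convergence, \eqref{gamma}, and \eqref{interp},
$$\int_\Rz e^{\sigma_js}(w_k(s),e_j)\d s=\frac{\Gamma(\sigma_k/\gamma)}\gamma\,\delta_{jk}.$$

For $\alpha\in H$, define
$$w^\alpha=\sum_k\frac{\gamma\,(\alpha,e_k)}{\Gamma(\sigma_k/\gamma)}\,w_k .$$
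Stirling's formula and Weyl's law give
$$\sum_k\frac{e^{(\kappa_1+L)\sigma_k}}{\Gamma(\sigma_k/\gamma)}\le c\sum_ke^{-2\sigma_k}\le c\,e^{-m}\sum_ke^{-\sqrt{\nu_k}}\le c\,e^{-m}.$$
Since $m\to\infty$, for small $\eps$ we conclude that, for all $s$ and $j$,
\begin{equation}\label{moments}
\|w^\alpha(s)\|\le\exp(-be^{\gamma s})\|\alpha\|,\qquad\int_\Rz e^{\sigma_js}(w^\alpha(s),e_j)\d s=(\alpha,e_j).
\end{equation}

{\it Step 2: restriction to a bounded interval.} The linear operator $\mathcal B\alpha=\int_{-\infty}^0e^{s\Sigma}w^\alpha(s)\d s$ has norm at most $1/m\le1/2$. Given $\xi^0\in H$, let $\alpha=(I-\mathcal B)^{-1}\xi^0$. Then $\|\alpha\|\le2\|\xi^0\|$, and \eqref{moments} gives
\begin{equation}\label{half}
\int_0^\infty e^{\sigma_js}(w^\alpha(s),e_j)\d s=(\xi^0,e_j)\qquad\forall j .
\end{equation}
Let $s_1=(\tau-\delta)/\sqrt\eps-1$, which is positive for small $\eps$, and solve
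$$\xi'+\Sigma\xi=-1_{(0,s_1)}w^\alpha,\qquad\xi(0)=\xi^0 .$$
By Duhamel's formula and \eqref{half},
$$(\xi(s_1),e_j)=\int_0^\infty e^{\sigma_jr}(w^\alpha(s_1+r),e_j)\d r .$$
Put $\Lambda=be^{\gamma s_1}$, and let $\Pi$ be the projection on the modes with $\sigma_j\le\gamma\Lambda/2$. Since $be^{\gamma(s_1+r)}\ge\Lambda(1+\gamma r)$, we get
$$\|\Pi\xi(s_1)\|\le\|\alpha\|\int_0^\infty e^{\gamma\Lambda r/2}e^{-\Lambda(1+\gamma r)}\d r\le\frac{4e^{-\Lambda}}{\gamma\Lambda}\|\xi^0\| .$$
Moreover, $\|\xi(s_1)\|\le\|\xi^0\|+\|\alpha\|/m\le2\|\xi^0\|$. On $(s_1,s_1+1)$ the evolution is free, and the other modes are damped by a factor at most $e^{-\gamma\Lambda/2}$. As $a<\gamma(\tau-\delta)$, for small $\eps$ we obtain
\begin{equation}\label{xi}
\|\xi(s_1+1)\|\le\Big(\frac{4e^{-\Lambda}}{\gamma\Lambda}+2e^{-\gamma\Lambda/2}\Big)\|\xi^0\|\le E_\eps(a)\|\xi^0\| .
\end{equation}

{\it Step 3: return to the original variables.} On $(0,\delta)$ we use the control of Lemma \ref{general}. It gives $\|q(\delta)\|\le E_\eps(a_0)\|q^0\|$ for some $a_0>0$. We then apply Step 2 with $\xi^0=q(\delta)$ and set
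$$q(t)=e^{ms}\xi(s),\qquad v(t)=-\eps^{-1/2}e^{ms}1_{(0,s_1)}(s)\,w^\alpha(s),\qquad s=\frac{t-\delta}{\sqrt\eps},$$
for $t\in(\delta,\tau]$. Since $\sqrt\eps A_\eps=\Sigma-m$, equation \eqref{causal} holds, and $v$ depends linearly on $q^0$. We have $e^{ms}\le e^{\tau/(2\eps)}$ and $\eps^{-1/2}e^{\tau/(2\eps)}E_\eps(a_0)\to0$. Hence, for small $\eps$, $\|v(t)\|\le\|q^0\|$ on $(\delta,\tau)$, and \eqref{xi} gives $\|q(\tau)\|\le E_\eps(a)\|q^0\|$.
\end{proof}

\begin{lemma}[The exact rate]\label{sharp}
In cases {\rm(a)} and {\rm(b)} of {\rm(A3)}, the rate $\pi/(2\ell)$ is attainable. If $\overline D\subset\Omega$ and $D$ lies in a slab of width $w$, the rate $\pi/w$ is attainable. In particular, $\pi/(2\ell)$ is attainable in case {\rm(c)}.
\end{lemma}

\begin{proof}
In case (a), let $r=x_1\in I$ and $\varpi(r)=1$. In case (b), let $r=|x|\in I:=(0,r_1)$ and $\varpi(r)=r^{(1-d)/2}$. In both cases
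$$D=\{x\in\Omega:|r-r_*|<\ell\},$$
where either $r_*$ is an endpoint of $I$ corresponding to $\partial\Omega$, or $[r_*-\ell,r_*+\ell]\subset I$. Fix $L>\ell$ so close to $\ell$ that the closure of $I_L=I\cap(r_*-L,r_*+L)$ contains no endpoint of $I$ other than, possibly, $r_*$.

Separation of variables gives an orthonormal eigenbasis $e_k=\varpi(r)\varphi_k(r)Y_k$ with $\|\varphi_k\|_{L^2(I)}=1$. Here $Y_k$ is a normalized Dirichlet eigenfunction of $\Omega'$ or a spherical harmonic, with eigenvalue $\nu_k'\le c\nu_k$. For $d=1$ we take $Y_k=1$ and $\nu_k'=0$. For any function $\varphi$ of $r$,
$$-\Delta(\varpi\varphi Y_k)=\varpi(-\varphi''+V_k\varphi)Y_k,$$
where $V_k=\nu_k'$ in case (a) and $V_k=\big(\nu_k'+(d-1)(d-3)/4\big)r^{-2}$ in case (b). In particular, $|V_k|\le c\nu_k$ on $I_L$.

For $\zeta\in\Cz$, let $\Psi_k=\Psi_k(\zeta,r)$ solve
$$-\Psi_k''+(V_k-\zeta)\Psi_k=\varphi_k\ \text{ in }I_L,\qquad\Psi_k(\zeta,r_*)=\Psi_k'(\zeta,r_*)=0 .$$
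This function is entire in $\zeta$. With $\mu=(1+|\zeta|+\sup_{I_L}|V_k|)^{1/2}$, Gronwall's lemma gives
$$\mu|\Psi_k|+|\Psi_k'|\le e^{\mu L}\|\varphi_k\|_{L^1(I_L)}\le c\,e^{\kappa_1\sqrt{\nu_k}+L\sqrt{|\zeta|}}\quad\text{in }I_L,$$
where $\kappa_1$ and $c$ are independent of $k$ and $\zeta$.

Choose $\chi\in C_c^\infty(r_*-L,r_*+L)$ with $\chi=1$ on $[r_*-\ell,r_*+\ell]$. Then $Z_k(\zeta)=\varpi\chi\Psi_kY_k$ belongs to the complexification of $\dom A$. We set
$$F_k(\zeta)=e_k-(A-\zeta)Z_k(\zeta)=(1-\chi)e_k+\varpi\,(2\chi'\Psi_k'+\chi''\Psi_k)Y_k .$$
The second expression shows that $F_k$ is entire, vanishes in $D$, and obeys the bound in \eqref{interp}. The first expression and the symmetry of $A$ give $\int_\omega F_k(\nu_j)e_j\d x=\delta_{jk}$. By Lemmas \ref{entire} and \ref{reduce}, the rate $\pi/(2L)$ is attainable. Since $L$ is arbitrarily close to $\ell$ and the inequality $a<\gamma(T-t_0)$ in the definition is strict, $\pi/(2\ell)$ is attainable as well.

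For the second assertion, choose coordinates in which $D\subset\{|x_1|<w/2\}$. Let $\tilde\Omega=(-n,n)^d\supset\overline\Omega$ with $n>w$, and $\tilde D=\{x\in\tilde\Omega:|x_1|<w/2\}$. The pair $(\tilde\Omega,\tilde D)$ falls under case (a), so it has the attainable rate $\pi/w$. Given $g$, extend it by zero to $\tilde\Omega$, and let $\tilde z$ satisfy \eqref{attain} for this pair. Take $\chi\in C_c^\infty(\Omega)$ with $\chi=1$ in $D$. By \eqref{cutoff}, $z=\chi\tilde z$ satisfies \eqref{attain} for $(\Omega,D)$.
\end{proof}

We return to (A1)-(A2) with general $N$. For $\theta\ge0$, let $\NN_\theta=\{u\in\NN:\Theta(u)\ge\theta\}$. This set consists of the null controls whose state vanishes in $D_i$ for $t\ge T-2\ell_i\theta/\pi$, for every $i$. It is therefore empty or a closed affine space. The last lemma adapts to extinction times the duality between minimal time and minimal norm, cf.~\cite{WZ}.

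\begin{lemma}[Extinction times]\label{times}
\
\begin{enumerate}
\item[{\rm i)}] Every $u\in\NN$ is a strong limit of controls $u_\delta\in\NN$ with $\Theta(u_\delta)>\Theta(u)$.
\item[{\rm ii)}] If $u$ is the element of least norm of $\NN_\theta$, then $\Theta(u)=\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
i) Extend $u$ and $y=S(u)$ by zero for $t>T$, so that \eqref{heat} holds on $(0,\infty)$. Let $\tau=\frac12\min_iT_i(u)$ and $0<\delta<\tau$. By Proposition \ref{spec}, there is a control $v_\delta$, supported in $[0,\tau]$, that steers $y^0-y(\delta)$ to zero and has norm at most $c_\tau\|y^0-y(\delta)\|$. Then $u_\delta=u(\cdot+\delta)+v_\delta$ tends to $u$ as $\delta\to0$. Moreover, $S(u_\delta)(t)=y(t+\delta)$ for $t\ge\tau$. Hence $u_\delta\in\NN$ and $T_i(u_\delta)\le T_i(u)-\delta$ for all $i$.

ii) We may assume that $\ell_1=\max_i\ell_i$. Put $t_1=T-2\ell_1\theta/\pi$, and suppose that $\Theta(u)>\theta$. Then we can fix $t_2$ with $T_1(u)<t_2<t_1$. Consider the operator
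$$\Phi:L^2(0,t_1;L^2(\omega))\to H,\qquad\Phi v=\int_0^{t_1}e^{-(t_1-t)A}v(t)\d t .$$
If $v\in\ker\Phi$ is extended by zero, then $S(u+v)=S(u)$ on $[t_1,T]$, so that $u+v\in\NN_\theta$. By minimality, the restriction of $u$ to $(0,t_1)$ is orthogonal to $\ker\Phi$. It is therefore the $L^2$-limit of functions $\Phi^*p_n=1_\omega e^{-(t_1-\cdot)A}p_n$ with $p_n\in H$.

By \eqref{obs} with $\tau=t_1-t_2$, the sequence $e^{-(t_1-t_2)A}p_n$ is Cauchy in $H$. Call $p$ its limit. Then $u(t)=1_\omega e^{-(t_2-t)A}p$ on $(0,t_2)$, and on this interval
$$S(u)(t)=e^{-tA}y^0+t\int_0^1e^{-t(1-r)A}1_\omega e^{-(t_2-rt)A}p\d r .$$
The right-hand side is an $H$-valued holomorphic function in $0<\operatorname{Re}t<t_2$. Its restriction to $D_1$ vanishes for $t\in(T_1(u),t_2)$, hence for all $t\in(0,t_2)$. Letting $t\to0$ contradicts (A2).
\end{proof}

\section{Asymptotics: proof of Theorem \ref{main1}}\label{asymptotics}

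\subsection{Proof of Theorem \ref{main1}.i}
Suppose that $y^u_\eps(T)=0$. The support of any $\psi\in C_c^\infty(D)$ has positive distance from $\omega$, so Lemma \ref{small} gives $(y^u_\eps(t),\psi)=0$ for all $t\in(0,T]$. By continuity $y^0=0$ in $D$, against (A2).

\subsection{Proof of Theorem \ref{main1}.ii}
Let $y_\eps=y_\eps^{u_\eps}$ and $y=S(u)$. By Proposition \ref{wed}, $y_\eps(t)\weakto y(t)$ for every $t$, and the constant $C$ in Lemma \ref{small} can be chosen independent of $\eps$. If $u\notin\NN$, then $\liminf\|y_\eps(T)\|\ge\|y(T)\|>0$, and $\Theta_\eps(u_\eps)\to0=\Theta(u)$.

Let $u\in\NN$. Fix $i$, a number $L\in(0,\ell_i)$, and a time $t\in(0,T)$ such that $y(t)\not\equiv0$ in $D_i$. Since $y$ solves the homogeneous heat equation in $(0,T)\times D_i$, the function $y(t)$ is real analytic in the connected set $D_i$. Thus it does not vanish identically in the nonempty open set $\{x\in D_i:\dist(x,\Omega\setminus D_i)>L\}$. Choose a test function $\psi$ supported in this set, with $\|\psi\|=1$ and $(y(t),\psi)\ne0$.

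For small $\eps$, the quantity $|(y_\eps(t),\psi)|$ is bounded away from zero, and $h_\eps(t)\ge\frac12e^{-\pi(T-t)/(2L\sqrt\eps)}$. Hence \eqref{twoconst} gives
$$\log\frac C{2\|y_\eps(T)\|}\le\frac1{h_\eps(t)}\log\frac C{|(y_\eps(t),\psi)|}\le c\,e^{\pi(T-t)/(2L\sqrt\eps)} .$$
It follows that $\limsup\Theta_\eps(u_\eps)\le\pi(T-t)/(2L)$. We conclude by letting $L\to\ell_i$ and $t\to T_i(u)$, and then minimizing over $i$.

\subsection{Proof of Theorem \ref{main1}.iii}
By Lemmas \ref{reduce} and \ref{general}, each pair $(\Omega,D_i)$ has an attainable rate $\gamma_i$ that depends only on the pair. We set
$$\beta=\min\Big\{1,\ \min_i\frac{2\ell_i\gamma_i}\pi\Big\}.$$
Under (A3), Lemma \ref{sharp} allows $\gamma_i=\pi/(2\ell_i)$, so that $\beta=1$.

If $\Theta(u)=0$, take $u_\eps=u$. Otherwise, $u\in\NN$ and $T_i:=T_i(u)\in(0,T)$ for all $i$. Fix $a\in(0,\beta\Theta(u))$, and note that $a<\gamma_i(T-T_i)$ for all $i$.

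We first construct an approximate solution of \eqref{EL}. Extend $u$ and $y=S(u)$ by zero for $t>T$. Then $y\in H^1(0,\infty;H)\cap L^2(0,\infty;\dom A)$, and in particular $y$ is continuous with values in $H^1_0(\Omega)$. Take $\varrho\in C_c^\infty(0,1)$ with integral one, and define
$$\bar y_\eps(t)=\int_0^1\varrho(r)\,y(t+\sqrt\eps\,r)\d r .$$
The function $\dot{\bar y}_\eps+A\bar y_\eps$ is the same mollification of $u$, and $\eps\|\ddot{\bar y}_\eps\|_\HH\le c\sqrt\eps\|\dot y\|_\HH$. Hence $\LL_\eps\bar y_\eps\to u$ in $\HH$. Moreover, $\bar y_\eps$ vanishes near $t=T$ and in each $[T_i,T]\times D_i$.

The initial error $b_\eps=y^0-\bar y_\eps(0)$ belongs to $\dom A$ and tends to zero in $H^1_0(\Omega)$. By \eqref{riccati}, the function $\eta_\eps(t)=e^{-tA_\eps}b_\eps$ belongs to $X$ and satisfies $\LL_\eps\eta_\eps=0$ and $\sqrt\eps\|\dot\eta_\eps(t)\|\le\|A^{1/2}b_\eps\|$. Fix a smooth function $\vartheta$ with $\vartheta(0)=1$ and $\vartheta(t)=0$ for $t\ge\min_iT_i$. Then
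$$\LL_\eps(\vartheta\eta_\eps)=(\dot\vartheta-\eps\ddot\vartheta)\eta_\eps-2\eps\dot\vartheta\dot\eta_\eps\to0\quad\text{in }\HH .$$
Thus $\hat y_\eps=\bar y_\eps+\vartheta\eta_\eps\in X$ satisfies
$$\hat y_\eps(0)=y^0,\qquad\hat y_\eps(T)=\dot{\hat y}_\eps(T)=0,\qquad\LL_\eps\hat y_\eps\to u\ \text{ in }\HH,$$
and $\hat y_\eps=0$ in each $[T_i,T]\times D_i$.

It remains to remove the forcing in $D$. The functions $g_{i\eps}=1_{D_i}\LL_\eps\hat y_\eps$ vanish for $t>T_i$. They tend to zero in $\HH$, because $u=0$ in $D$. Let $z_{i\eps}$ satisfy \eqref{attain} for the pair $(\Omega,D_i)$, with $t_0=T_i$ and $g=g_{i\eps}$. As the $D_i$ have disjoint closures, there are $\chi_i\in C_c^\infty(\Rz^d)$ with $\chi_i=\delta_{ij}$ in $D_j$. We define
$$y_\eps=\hat y_\eps-\sum_{i=1}^N\chi_iz_{i\eps},\qquad u_\eps=\LL_\eps y_\eps .$$
By construction $u_\eps$ vanishes in $(0,T)\times D$, so $u_\eps\in\UU$. The conditions at $t=0$ and $t=T$ show that $y_\eps=y_\eps^{u_\eps}$. Finally, \eqref{attain} and \eqref{cutoff} give $u_\eps\to u$ in $\HH$, and $\|y_\eps(T)\|\le E_\eps(a)$ for small $\eps$. The latter implies $\Theta_\eps(u_\eps)\ge a$. A diagonal argument as $a\uparrow\beta\Theta(u)$ completes the proof.

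\section{Selection: proof of Theorem \ref{main2}}\label{selection}

\subsection{Proof of Theorem \ref{main2}.i}
The functional $\Theta$ is bounded. Let $\theta_*=\sup_U\Theta$. Since $\|u_0\|_\HH<R$, Lemma \ref{times}.i gives $\theta_*>0$. The sets $U\cap\NN_\theta$ with $0<\theta<\theta_*$ are nonempty, nested, and weakly compact. Their intersection $U\cap\NN_{\theta_*}$, which is the set of maximizers, is thus nonempty and convex.

By Lemma \ref{times}.i again, no maximizer has norm less than $R$. A convex subset of a sphere in a Hilbert space has at most one point, so the maximizer $u_*$ is unique.

\subsection{Proof of Theorem \ref{main2}.ii}
Problem \eqref{Pe} has a solution, because $u\mapsto J(y^u_\eps)$ is convex and continuous and $U$ is weakly compact. As for \eqref{Pel}, write $w=y-y^u_\eps$, so that $w(0)=0$. Since $W_\eps(\cdot,u)$ is quadratic,
\begin{equation}\label{gap}
W_\eps(y,u)-M^u_\eps=\frac12\int_0^Te^{-t/\eps}\big(\eps\|\dot w\|^2+\|\nabla w\|^2\big)\d t\ge\frac12e^{-T/\eps}\|w(T)\|^2,
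\end{equation}
where the last step is the Cauchy--Schwarz inequality. In the variables $(w,u)$, the cost of \eqref{Pel} is convex, continuous, and coercive in $w$. Hence this problem has a solution too.

Let $r_\eps=\min_{u\in U}\|y_\eps^u(T)\|$. For either problem we have
\begin{equation}\label{sandwich}
\frac{\|y_\eps^{u_\eps}(T)\|^2}{2(1+e^{T/\eps})}\le j_\eps\le\frac{r_\eps^2}2\le\frac{\|y_\eps^{u_\eps}(T)\|^2}2 .
\end{equation}
Indeed, the second inequality follows by testing with the pairs $(y^u_\eps,u)$. The first is trivial for \eqref{Pe}. For \eqref{Pel}, it follows from \eqref{gap}, $\lambda\le1$, and
$$\|y^u_\eps(T)\|^2\le(1+e^{T/\eps})\big(\|y(T)\|^2+e^{-T/\eps}\|w(T)\|^2\big).$$
In particular, $j_\eps>0$ by Theorem \ref{main1}.i.

Let $0<\theta<\theta_*$, and let $u^\theta$ be the element of least norm of $\NN_\theta$. By Lemma \ref{times}.ii, $u^\theta\ne u_*$. As $u_*\in\NN_\theta$, this forces $\|u^\theta\|_\HH<R$. The family given by Theorem \ref{main1}.iii for $u^\theta$ therefore lies in $U$ for small $\eps$. Since $\theta<\theta_*$ is arbitrary, for every $a\in(0,\beta\theta_*)$ and all small $\eps$ we obtain
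\begin{equation}\label{upper}
j_\eps\le r_\eps^2/2\le E_\eps(a).
\end{equation}
This proves the lower bound on the $\liminf$.

By \eqref{sandwich}, the difference between $\log(1/j_\eps)$ and $2\log(1/\|y_\eps^{u_\eps}(T)\|)$ is $O(1/\eps)$. By \eqref{upper}, this is negligible with respect to $\log(1/j_\eps)$. Hence
\begin{equation}\label{same}
\sqrt\eps\log\log\frac1{j_\eps}=\Theta_\eps(u_\eps)+o(1).
\end{equation}
Suppose that $u_\eps\weakto u$ along a sequence. Then $u\in U$, and \eqref{upper}, \eqref{same}, and Theorem \ref{main1}.ii give, along this sequence,
\begin{equation}\label{chain}
\beta\theta_*\le\liminf\Theta_\eps(u_\eps)\le\limsup\Theta_\eps(u_\eps)\le\Theta(u)\le\theta_* .
\end{equation}
Every sequence in $U$ has a weakly convergent subsequence, so the bound on the $\limsup$ follows. Moreover, $\Theta(u)\ge\beta\theta_*>0$. Thus $u\in\NN$, and $u$ is optimal for \eqref{P}. Lemma \ref{times}.ii with $\theta=0$ gives $\Theta(u_0)=0$, whence $u\ne u_0$.

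\subsection{Proof of Theorem \ref{main2}.iii}
Under (A3) we have $\beta=1$, so the convergence of the rescaled values follows from ii). By \eqref{chain}, every weak limit point of $(u_\eps)$ maximizes $\Theta$ on $U$, and hence equals $u_*$. Therefore $u_\eps\weakto u_*$. Since $\|u_\eps\|_\HH\le R=\|u_*\|_\HH$, the convergence is strong.

Proposition \ref{wed} now gives $y_\eps^{u_\eps}\weakto S(u_*)$ in $H^1(0,T;H)$, which settles the case of \eqref{Pe}. For \eqref{Pel}, the difference $w_\eps=y_\eps-y_\eps^{u_\eps}$ vanishes at $t=0$, and \eqref{gap} and \eqref{upper} yield
$$\|\dot w_\eps\|_\HH^2\le2\eps^{-1}e^{T/\eps}j_\eps\to0 .$$
Hence $y_\eps\weakto S(u_*)$ in $H^1(0,T;H)$ in this case as well. \qed

\end{document}
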